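# THE PRICE OF A CONVEX RESIDUAL CRITERION IN INTERACTIVE FIXED EFFECT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm penalization makes interactive fixed effects regression convex, at the cost of a shrinkage bias. We ask whether another convex function of the residual matrix, fixed before the data are seen, could do better in a linear model with one regressor. In a Gaussian one-factor design, at every sample size, every such criterion errs by at least the population bias of nuclear norm minimization with probability above $1/10$. The rate $\sqrt{\min(N,T)}$ therefore cannot be improved. When $N$ and $T$ grow proportionally, and the errors and regressor innovations are independent and homoskedastic with bounded fourth moments, suitably tuned nuclear norm penalization is asymptotically minimax among all such criteria, including the constant.

## 1. Introduction

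Panel regressions with interactive fixed effects let the unobserved heterogeneity be a low-rank matrix that is freely related to the regressors. When $N$ and $T$ grow proportionally, the least squares estimator of the slope converges at rate $\sqrt{NT}$ (Bai 2009, Moon and Weidner 2015). Its objective function, however, is not convex.

Moon and Weidner (2016) replace the rank constraint by a nuclear norm penalty with weight $\psi$. They show that the profile objective applies Huber's loss to the singular values of the residual matrix, and they derive a bias of order $\psi/\sqrt{NT}$ when $\psi/\sqrt N\to\infty$. Moon and Weidner (2026) also study the limit $\psi\to0$, which minimizes the nuclear norm of the residuals, and prove $\sqrt{\min(N,T)}$-consistency. Beyhum and Gautier (2019) and Feng (2019) combine the same penalty with other losses. Each of these papers analyzes particular estimators, so they leave open whether the slow rate comes from the choice of loss and penalty or from convexity itself.

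In this paper we consider all estimators that minimize a convex function of the residual matrix. We obtain three results.

(i) In a Gaussian one-factor design, for all $N,T\geq2$, every convex criterion errs by at least the population bias of nuclear norm minimization with probability above $1/10$ (Theorem 2). Hence none converges faster than $\sqrt{\min(N,T)}$, and none is consistent for fixed $T$.

(ii) In the same design with $N$ and $T$ proportional, nuclear norm minimization has asymptotically the smallest error among convex criteria that depend only on singular values. This holds even if the competing criterion is selected after seeing the data (Theorem 3).

(iii) Let $N$ and $T$ be proportional, and let the errors and regressor innovations be independent and homoskedastic with bounded fourth moments. Take the worst case over low-rank effects and over regressor means in a nuclear norm ball. Then the estimator of Moon and Weidner with a suitable $\psi\geq0$ attains the exact asymptotic minimax risk among all convex criteria (Theorem 8). The optimal $\psi$ is asymptotically no larger than the spectral norm of the errors, and it can be taken to be zero when the regressor may contain strong factors.

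We treat one strictly exogenous regressor, and except in (ii) the criterion sees the data only through the residual matrix. This excludes procedures that build their objective from the regressor or from a first-stage estimate, such as those of Pesaran (2006) and Armstrong, Weidner, and Zeleneev (2022), or the iteration in Moon and Weidner (2016). Our results show that a faster rate requires some such device, or else non-convexity.

Lower bounds for classes of convex procedures are known in other problems. Bellec (2018) bounds the prediction error of least squares with a seminorm penalty. Celentano and Montanari (2022) treat symmetric convex penalties in high-dimensional regression, and Compton and Schramm (2026) treat convex losses in regression with a planted noiseless subsample. Traonmilin, Gribonval, and Vaiter (2021) show that the nuclear norm gives the best restricted isometry guarantees for low-rank recovery. Our Lemma 6 is related to their reduction to atomic norms. The form of our answer is that of Huber (1964), with singular values in place of observations, and Lemma 7 adapts an argument of Hampel (1974). To our knowledge, no lower bound over all convex criteria was available for the slope in a model with interactive effects.

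## 2. General Model

We observe $N\times T$ matrices $Y$ and $X$ with

$$Y=\beta X+\Gamma+e,\qquad X=\Pi+V. \tag{2.1}$$

Here $\beta\in\mathbb R$ is the parameter of interest, $\Gamma$ contains the interactive effects, and $\Pi$ is the systematic part of the regressor. The relation between $\Pi$ and $\Gamma$ is unrestricted.

**Assumption 1.** *For given $R\geq1$, $\tau\geq0$ and $\mu_4\geq3$:*

*(i) $\Gamma$ and $\Pi$ are non-random, with $\operatorname{rank}(\Gamma)\le R$ and $\|\Pi\|_*\le\tau$.*

*(ii) The $2NT$ entries of $e$ and $V$ are independent, with mean zero, variance one, and fourth moments at most $\mu_4$.*

The unit variances fix the scale of $Y$ and $X$. A regressor with finitely many strong factors corresponds to $\tau$ of order $\sqrt{NT}$.

Notation: $n=\min(N,T)$ and $m=\max(N,T)$. The singular values of $M$ are $s_1(M)\geq\dots\geq s_n(M)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$, and $\langle G,M\rangle=\operatorname{Tr}(G'M)$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. We write $\xi$ for a standard normal variable independent of everything else, $\Phi$ for its distribution function, and wpa1 for "with probability approaching one".

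When $n/m\to\gamma\in(0,1]$, the empirical distribution of the $s_j(e)/\sqrt m$ converges weakly, in probability, to the law of a variable $S$ whose square is Marchenko–Pastur (Bai and Silverstein 2010, Theorem 3.10). This variable has a bounded density with support $[1-\sqrt\gamma,\,1+\sqrt\gamma]$, and $\mathbb ES^2=1$. For $\gamma=1$ we have $\mathbb ES=8/(3\pi)$. We set $\bar c=1+\sqrt\gamma$.

## 3. Convex Estimation

A *criterion* is a convex function $F:\mathbb R^{N\times T}\to\mathbb R$. The corresponding estimator minimizes $F(Y-bX)$ over $b\in\mathbb R$. The function $F$ may depend on $N$, $T$, $R$ and $\tau$. It need not be symmetric, smooth, or easy to compute.

Profiling preserves convexity, so the class contains

$$F(M)=\inf_G\ \{\mathcal L(M-G)+\mathcal P(G)\}$$

for every finite convex loss $\mathcal L\geq0$ and every proper convex penalty $\mathcal P\geq0$. Examples include

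(i) Losses: least squares with fixed weights or a fixed pattern of missing observations, the unsquared Frobenius norm, and the quantile loss.

(ii) Penalties: any matrix norm, any convex constraint, and any seminorm that leaves additive effects unpenalized.

For $c>0$ let $w_c(x)=\max\{-1,\min(x/c,1)\}$, and let $w_0(x)=\operatorname{sign}(x)$. We define

$$F_c(M)=\sum_{j=1}^n\int_0^{s_j(M)}w_c(s/\sqrt m)\,ds. \tag{3.1}$$

For $\psi=c\sqrt m>0$, equation (4.2) of Moon and Weidner (2016) states that

$$\min_G\ \|M-G\|_{\mathrm F}^2+2\psi\|G\|_*=2\psi F_c(M).$$

Thus $F_c$ gives the nuclear norm penalized estimator, and $F_0=\|\cdot\|_*$ gives the nuclear norm minimizing estimator.

We measure the error of a criterion by

$$\Delta(F)=\sup\Big\{|\widehat b-\beta|:\ \widehat b\in\operatorname*{argmin}_bF(Y-bX)\Big\},$$

with $\Delta(F)=\infty$ if there is no minimizer. The supremum is needed because every estimator minimizes a constant criterion.

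Let $M_\delta=\Gamma+e-\delta X$ be the residual matrix at $b=\beta+\delta$, and let $h(\delta)=F(M_\delta)$. If $G_\delta$ is a subgradient of $F$ at $M_\delta$, then $-\langle G_\delta,X\rangle$ is a subgradient of $h$ at $\delta$. For $\delta>0$ we therefore have

$$\langle G_\delta,X\rangle\geq0\ \text{ or }\ \langle G_{-\delta},X\rangle\le0\quad\Longrightarrow\quad\Delta(F)\geq\delta, \tag{3.2}$$

$$\langle G_\delta,X\rangle<0<\langle G_{-\delta},X\rangle\quad\Longrightarrow\quad\Delta(F)\le\delta. \tag{3.3}$$

A finite convex function is differentiable almost everywhere. In the Gaussian arguments below, all gradients therefore exist almost surely.

## 4. Lower Bounds in a Baseline Model

4.1. **Baseline Model.** We start with a single design that is the same for all criteria:

$$Y_{it}=\beta X_{it}+\lambda_if_t+e_{it},\qquad X_{it}=\kappa\lambda_if_t+V_{it}. \tag{4.1}$$

Here $\kappa>0$ is fixed, and all $\lambda_i,f_t,e_{it},V_{it}$ are independent standard normal. Conditional on $(\lambda,f)$, this is (2.1) with $\Gamma=\lambda f'$ and $\Pi=\kappa\Gamma$. Least squares with one factor is $\sqrt{NT}$-consistent in this design when $N$ and $T$ grow proportionally.

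4.2. **A Finite Sample Bound.** Given $f$, the rows of $M_\delta$ are independent with covariance matrix

$$\Sigma_\delta=(1-\kappa\delta)^2ff'+(1+\delta^2)I_T .$$

The population version of $\|M_\delta\|_*/\sqrt N$ is

$$\operatorname{Tr}\Sigma_\delta^{1/2}=(T-1)\sigma+\varsigma,\qquad\sigma=\sqrt{1+\delta^2},\quad\varsigma=\sqrt{1+\delta^2+(1-\kappa\delta)^2\|f\|^2}.$$

This function of $\delta$ is strictly convex. Its derivative is negative at $0$ and positive at $1/\kappa$, so it has a unique minimizer $\delta_T\in(0,1/\kappa)$, which depends on $f$ only through $\|f\|$. We call $\delta_T$ the population bias of nuclear norm minimization.

At $\delta=\delta_T$, the part of $X$ that can be predicted from $(M_\delta,f)$ points in the direction of a mean-preserving spread of the residual matrix. A convex function tends to increase in such a direction, and (3.2) then applies. This leads to the following result.

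**Theorem 2.** *Consider model (4.1) with $N,T\geq2$. Every criterion $F$ satisfies*

$$\mathbb P\big(\Delta(F)\geq\delta_T\big)>\tfrac1{10}.$$

*Furthermore, $\sqrt T\,\delta_T\to_P\kappa$ as $T\to\infty$. If $T$ is fixed and $N\to\infty$, then $\Delta(F_0)\to_P\delta_T$.*

The design is symmetric under transposition, so the bound also holds with the roles of $N$ and $T$ exchanged. Hence no sequence of criteria has $\Delta(F)=o_P(n^{-1/2})$. For fixed $T$ every sequence of criteria is inconsistent, and the threshold $\delta_T$ cannot be increased by any constant factor.

4.3. **Data Dependent Penalties.** We call a criterion *spectral* if it depends only on the singular values of its argument. For this class the lower bound holds simultaneously over all criteria, with the exact constant.

**Theorem 3.** *Consider model (4.1) with $n\to\infty$ and $n/m\to\gamma\in(0,1]$. For every $\epsilon>0$, wpa1, all spectral criteria $F$ satisfy*

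$$\sqrt n\,\Delta(F)\geq(1-\epsilon)\,\kappa/\mathbb ES .$$

*Furthermore, $\sqrt n\,\Delta(F_0)\to_P\kappa/\mathbb ES$.*

In this design, no rule for selecting $\psi$, or the shape of a convex spectral penalty, improves on nuclear norm minimization to first order. This is so even for a rule that knows $\beta$.

For $N=T$ the constants in Theorems 2 and 3 are $\kappa$ and $3\pi\kappa/8\approx1.18\kappa$. We do not know whether a non-spectral criterion can exploit this gap in the particular design (4.1). The next section shows that it cannot do so uniformly over designs.

## 5. Extension to the General Model

5.1. **Worst Case Risk.** We return to (2.1) and let $R$ and $\tau$ depend on the sample size.

**Assumption 4.** *As $N,T\to\infty$, with $\mu_4$ fixed, we have*

*(i) $n/m\to\gamma\in(0,1]$.*

*(ii) $R=o(n)$ and $\tau=o(n\sqrt m)$.*

*(iii) $\omega_n:=\tau/(\tau+\sqrt n)\to\omega\in[0,1]$.*

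The relevant scale of the error is

$$r=\frac{\tau+\sqrt n}{n\sqrt m}=\frac{\tau}{n\sqrt m}+\frac1{\sqrt{NT}} .$$

The two terms are the orders of the bias and of the standard deviation, and $\omega$ is the limiting share of the bias. Let $\ell$ be a bounded, continuous, nondecreasing function on $[0,\infty]$ with $\ell(0)=0$. We define

$$\mathcal R_{NT}(F)=\sup\ \mathbb E\,\ell\big(\Delta(F)/r\big),$$

where the supremum is over all $\beta$, $\Gamma$, $\Pi$ and distributions that satisfy Assumption 1. For $c\geq0$ we also define

$$A(c)=\mathbb E[Sw_c(S)],\qquad B(c)=\big(\mathbb E[w_c(S)^2]\big)^{1/2},\qquad\rho(c)=\mathbb E\,\ell\left(\frac{|\omega+(1-\omega)B(c)\xi|}{A(c)}\right).$$

The functions $A$ and $B$ are continuous. They equal $\mathbb ES$ and $1$ on $[0,1-\sqrt\gamma]$, are strictly decreasing afterwards, and both equal $1/c$ for $c\geq\bar c$.

5.2. **Three Lemmas on Arbitrary Criteria.** Let $J(M)=\nabla F(M)/\|\nabla F(M)\|_{\mathrm F}$ where the gradient exists and is nonzero, and $J(M)=0$ elsewhere. With Gaussian data this direction governs the distribution of the estimator.

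**Lemma 5.** *In (2.1), let $\Gamma$ and $\Pi$ be non-random and let $e$ and $V$ be independent standard Gaussian. Fix $\delta\in\mathbb R$, and put $\sigma=\sqrt{1+\delta^2}$, $E_\delta=e-\delta X$ and $J=J(\Gamma+E_\delta)$. Then*

$$\mathbb P\big(h'(\delta)>0\big)=\mathbb E\Big[1\{J\neq0\}\,\Phi\big(\langle J,\delta E_\delta-\Pi\rangle/\sigma\big)\Big].$$

A good criterion thus needs a gradient that is strongly correlated with the noise and nearly orthogonal to $\Pi$. When $\Pi$ is proportional to $\Gamma$, least squares achieves this by giving the factor direction zero weight. Convexity forces the opposite: for some strong factor, the gradient puts essentially its largest weight on the factor direction.

**Lemma 6.** *Let $\epsilon\in(0,1)$ and $\theta=C_\epsilon\sqrt{NT}$, where $C_\epsilon=6\epsilon^{-1}\sqrt{1+\log(1+8/\epsilon)}$. Let $Z$ be standard Gaussian. For every criterion $F$ there is a non-random matrix $W$ of rank one with $\|W\|_*=1$ such that, with probability at least $1-2\exp(-m)$,*

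$$\langle\nabla F(\theta W+Z),W\rangle\geq(1-\epsilon)\,\|\nabla F(\theta W+Z)\|_2 .$$

The worst case bias is therefore governed by $\|J\|_2$. Given this norm, the correlation with the noise is largest for the clipped singular values produced by $F_c$.

**Lemma 7.** *Let $Z$ be standard Gaussian and $n/m\to\gamma\in(0,1]$. For a matrix $J$ with $\|J\|_{\mathrm F}=1$, define $\hat c=\hat c(J)\geq1-\sqrt\gamma$ by $B(\hat c)=1/(\sqrt n\|J\|_2)$. For every $\epsilon>0$, wpa1, all such $J$ satisfy*

$$\langle J,Z\rangle\le(1+\epsilon)\sqrt{NT}\,A(\hat c)/B(\hat c).$$

5.3. **The Minimax Criterion.** These lemmas show that an arbitrary criterion does no better, in its worst design, than nuclear norm penalization with a random tuning constant $\hat c$. Together with a matching upper bound for $F_c$, they give our main result.

**Theorem 8.** *Let Assumption 4 hold. Then $\mathcal R_{NT}(F_c)\to\rho(c)$ for every fixed $c\geq0$, and*

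$$\inf_F\ \mathcal R_{NT}(F)\ \to\ \min_{0\le c\le\bar c}\rho(c),$$

*where the infimum is over all convex functions $F:\mathbb R^{N\times T}\to\mathbb R$.*

The designs in the lower bound are Gaussian, with one factor and with $\Pi$ proportional to $\Gamma$. The direction of the factor depends on $F$, and we place no bound on individual loadings. If $\tau=\mathcal O(\sqrt{NT})$, the factor has the usual strength $s_1(\Gamma)/\sqrt{NT}\to C_\epsilon$, and the bound is approached as $\epsilon\to0$.

5.4. **Choice of the Penalty.** Minimizing $\rho$ gives the optimal value of $\psi=c\sqrt m$.

**Corollary 9.** *Let Assumption 4 hold.*

*(i) If $\tau/\sqrt n\to\infty$, then $F_0$ is asymptotically minimax among all criteria for every $\ell$, with limiting risk $\ell(1/\mathbb ES)$. For $c\geq\bar c$ the limiting risk of $F_c$ is $\ell(c)$.*

*(ii) If $\tau/\sqrt n\to p\in(0,\infty)$, then the second moment of the variable inside $\rho(c)$ is minimized at the unique solution $c^*\in(0,\bar c)$ of*

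$$\mathbb E(S-c^*)_+=p^2c^* .$$

For example, let $N=T$ and $\tau=\kappa N$. The smallest worst case error of a convex criterion is then $(3\pi/8)\kappa/\sqrt N$ to first order, and attaining it requires no tuning. Any $c\geq2$, that is, a penalty that dominates $\|e\|_2$ in the Gaussian case, increases this error by a factor of at least $16/(3\pi)\approx1.70$.

## Appendix A. Proofs for Section 4

**Proof of Theorem 2.** All quantities are evaluated at $\delta=\delta_T$, and a dot denotes the derivative in $\delta$. Let $P=ff'/\|f\|^2$, so that $\Sigma_\delta^{1/2}=\sigma(I-P)+\varsigma P$. The matrix $Z=M_\delta\Sigma_\delta^{-1/2}$ is standard Gaussian given $f$, and hence independent of $f$. Put

$$D=Z(P-I/T),\qquad\bar\sigma=\sigma+(\varsigma-\sigma)/T.$$

Then $M_\delta=\bar\sigma Z+(\varsigma-\sigma)D$, with $\varsigma>\sigma$. The gradient of a convex function is monotone, so

$$\langle\nabla F(M_\delta),D\rangle\geq\langle\nabla F(\bar\sigma Z),D\rangle. \tag{A.1}$$

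Condition on $(Z,\|f\|)$. The right side of (A.1) is $v'Cv$, where $v=f/\|f\|$ is uniform on the sphere and $C$ is the symmetric traceless part of $\nabla F(\bar\sigma Z)'Z$. Its sign is distributed as that of $q=\sum_ta_t\xi_t^2$. Here the $\xi_t$ are independent standard normal, and the $a_t$ are the eigenvalues of $C$, which sum to zero.

If $C=0$, then $q=0$. Otherwise let $\tilde q$ be an independent copy of $q$. The sum $q+\tilde q$ is a linear combination of independent exponential variables, so it has a log-concave density, and its mean is zero. Such a variable is nonnegative with probability at least $\exp(-1)$ (Lovász and Vempala 2007, Lemma 5.4). Thus $\mathbb P(q<0)^2\le\mathbb P(q+\tilde q<0)\le1-\exp(-1)$, and

$$\mathbb P\big(\langle\nabla F(M_\delta),D\rangle\geq0\big)\geq1-\sqrt{1-\exp(-1)}>\tfrac15. \tag{A.2}$$

Given $f$, the pair $(X,M_\delta)$ is centered Gaussian with independent rows. The covariance between a row of $X$ and the same row of $M_\delta$ is

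$$\kappa(1-\kappa\delta)ff'-\delta I=-\tfrac12\dot\Sigma_\delta=-\sigma\dot\sigma(I-P)-\varsigma\dot\varsigma P.$$

The first order condition for $\delta_T$ is $\dot\varsigma=-(T-1)\dot\sigma$. It follows that

$$\mathbb E[X\mid Z,f]=-Z\{\dot\sigma(I-P)+\dot\varsigma P\}=T\dot\sigma D,\qquad\dot\sigma>0.$$

The remainder $X-T\dot\sigma D$ is symmetrically distributed given $(Z,f)$, while $\nabla F(M_\delta)$ is a function of $(Z,f)$. By (A.2), $\langle\nabla F(M_\delta),X\rangle\geq0$ with probability above $1/10$. The first claim now follows from (3.2).

Written out, the first order condition is

$$(T-1)\,\delta/\sigma=\{\kappa(1-\kappa\delta)\|f\|^2-\delta\}/\varsigma.$$

The right side is at most $\kappa\|f\|$, so $\delta_T\to_P0$ as $T\to\infty$. The right side is then $\kappa\sqrt T(1+o_P(1))$, which gives $\sqrt T\delta_T\to_P\kappa$.

For fixed $T$, condition on $f$. For every $\delta$ we have $\|M_\delta\|_*/\sqrt N=\operatorname{Tr}(M_\delta'M_\delta/N)^{1/2}\to_P\operatorname{Tr}\Sigma_\delta^{1/2}$. These functions are convex and the limit has a unique minimizer, so all minimizers converge to $\delta_T$. ∎

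**Proof of Theorem 3.** Fix $0<x<\kappa/\mathbb ES$, and let $\delta=x/\sqrt n$ and $\sigma=\sqrt{1+\delta^2}$. The matrices $Z=(e-\delta V)/\sigma$ and $U=(V+\delta e)/\sigma$ are independent standard Gaussian, and

$$M_\delta=(1-\kappa\delta)\Gamma+\sigma Z,\qquad\sigma X=\sigma\kappa\Gamma-\delta Z+U .$$

Write $M_\delta=\sum_js_ju_jv_j'$. Its singular values are almost surely distinct and positive. Let $O_k=\sum_{j\le k}u_jv_j'$.

By Lewis (1995), every subgradient of a spectral criterion at $M_\delta$ has the form $\sum_jg_ju_jv_j'$ with $g_1\geq\dots\geq g_n\geq0$. It is thus a nonnegative combination of $O_1,\dots,O_n$. By (3.2), it suffices to show that $\min_k\langle O_k,X\rangle>0$ wpa1. This event does not involve $F$.

We have $s_2\le\sigma\|Z\|_2$. Hence $s_1u_1v_1'-(1-\kappa\delta)\Gamma$ has spectral norm at most $2\sigma\|Z\|_2$, and its rank is at most two. Since $\|O_k\|_2=1$, uniformly in $k$,

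$$(1-\kappa\delta)\langle O_k,\Gamma\rangle\geq s_1-4\sigma\|Z\|_2=\sqrt{NT}\,(1+o_P(1)),$$

$$\delta\langle O_k,Z\rangle\le\delta\|Z\|_*=\sqrt{NT}\,(x\,\mathbb ES+o_P(1)).$$

Given $M_\delta$, the sequence $\langle O_k,U\rangle$ is a standard Gaussian random walk, so its largest absolute value is $\mathcal O_P(\sqrt n)$. Therefore

$$\min_k\langle O_k,X\rangle\geq\sqrt{NT}\,(\kappa-x\,\mathbb ES-o_P(1)),$$

which proves the lower bound. The upper bound for $F_0$ follows from (C.4) below, applied conditionally on $(\lambda,f)$ with $\tau=(1+\epsilon)\kappa\sqrt{NT}$ and $\epsilon$ arbitrarily small. ∎

## Appendix B. Lower Bounds in Theorem 8

**Proof of Lemma 5.** The matrix $U=(V+\delta e)/\sigma$ is standard Gaussian and independent of $E_\delta$, and $\sigma^2X=\Pi-\delta E_\delta+\sigma U$. The event $h'(\delta)>0$ is the event $\langle J,X\rangle<0$. Given $E_\delta$ with $J\neq0$, the variable $\langle J,U\rangle$ is standard normal. ∎

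**Proof of Lemma 6.** Take $\epsilon/4$-nets of the unit spheres of $\mathbb R^N$ and $\mathbb R^T$, and let $\mathcal W$ consist of the products $uv'$ of their elements. The nets can be chosen so that $|\mathcal W|\le(1+8/\epsilon)^{2m}$. For every matrix $G$,

$$\max_{W\in\mathcal W}\langle G,W\rangle\geq(1-\epsilon/2)\|G\|_2 .$$

For $W\in\mathcal W$, let $t_W$ be the smallest $t$ with $\mathbb P(F(\theta W+Z)\le t)\geq\exp(-m)$. Let $W^*$ maximize $t_W$, and call the maximum $t^*$. Then

$$\mathbb P\big(F(\theta W^*+Z)<t^*\big)\le\exp(-m),$$

while each closed set $K_W=\{z:F(\theta W+z)\le t^*\}$ has Gaussian measure at least $\exp(-m)$.

We use the concentration inequality $\mathbb P(Z\in K)\,\mathbb P(\operatorname{dist}_{\mathrm F}(Z,K)\geq y)\le\exp(-y^2/4)$ (Maurey 1991), with $y^2=8m+4\log|\mathcal W|$. By a union bound, with probability at least $1-2\exp(-m)$, the matrix $Z$ is within distance $y$ of every $K_W$ and $F(\theta W^*+Z)\geq t^*$.

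On this event, for each $W\in\mathcal W$ there is a matrix $H$ with $\|H\|_{\mathrm F}\le y$ and

$$F(\theta W+Z+H)\le t^*\le F(\theta W^*+Z).$$

Let $G=\nabla F(\theta W^*+Z)$. Convexity gives $\langle G,\theta W+H-\theta W^*\rangle\le0$. Since $\|H\|_*\le\sqrt n\,y\le\epsilon\theta/2$, we obtain

$$\langle G,W^*\rangle\geq\langle G,W\rangle-(\epsilon/2)\|G\|_2 .$$

Maximizing over $W\in\mathcal W$ proves the claim for $W^*$. ∎

**Proof of Lemma 7.** The constant $\hat c$ is well defined because $\sqrt n\|J\|_2\geq1$. For $t\in(0,1]$ let

$$j(t)=\sqrt n\,s_{\lceil nt\rceil}(J),\qquad z_n(t)=s_{\lceil nt\rceil}(Z)/\sqrt m,$$

and let $z$ be the decreasing quantile function of $S$. Then $\int j^2=1$ and $0\le j\le1/B(\hat c)$. Weak convergence and $\int z_n^2\to_P1$ imply $\|z_n-z\|_{L^2}\to_P0$. By von Neumann's trace inequality,

$$\langle J,Z\rangle/\sqrt{NT}\le\int jz+\|z_n-z\|_{L^2}.$$

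Split $z=\min(z,\hat c)+(z-\hat c)_+$. Using the Cauchy–Schwarz inequality on the first part and the bound on $j$ on the second,

$$\int jz\le\hat cB(\hat c)+\mathbb E(S-\hat c)_+/B(\hat c)=A(\hat c)/B(\hat c).$$

The same inequality for the function $j\equiv1$ shows that $A/B\geq\mathbb ES>0$. The additive error can therefore be absorbed in the factor $1+\epsilon$. ∎

**Proof of the lower bounds.** Take any sequence of criteria. Fix $\epsilon\in(0,1)$ and $\theta=C_\epsilon\sqrt{NT}$, and let $e$ and $V$ be Gaussian.

In both cases below, we obtain $W$ by applying Lemma 6 to $F(\sigma_0\,\cdot)$ for some $\sigma_0\geq1$. We then set $\Pi=\tau W$ and $J=J(\sigma_0(\theta W+Z))$. By Lemmas 6 and 7, wpa1 either $J=0$ or

$$r\langle J,Z\rangle\le\frac{(1+\epsilon)A(\hat c)}{(1-\omega_n)B(\hat c)},\qquad\langle J,\Pi\rangle\geq\frac{(1-\epsilon)\omega_n}{(1-\omega_n)B(\hat c)}. \tag{B.1}$$

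When $J=0$ we put $\hat c=\bar c$.

*Case $\omega=1$.* Fix $0<x<1/A(0)$, and take $\epsilon$ so small that $(1+\epsilon)xA(0)<1-\epsilon$. Let $\delta=xr$, $\sigma_0=\sigma=\sqrt{1+\delta^2}$, and $\Gamma=(\sigma\theta+\delta\tau)W$. With $Z=(e-\delta V)/\sigma$ we have $M_\delta=\sigma(\theta W+Z)$. Under (B.1), the argument of $\Phi$ in Lemma 5 is

$$\delta\langle J,Z\rangle-\sigma\langle J,\Pi\rangle\le\frac{(1+\epsilon)xA(\hat c)-(1-\epsilon)\omega_n}{(1-\omega_n)B(\hat c)}. \tag{B.2}$$

This tends to $-\infty$, because $A(\hat c)\le A(0)$, $B(\hat c)\le1$ and $\omega_n\to1$. By (3.2), $\Delta(F)\geq xr$ wpa1. Letting $x\uparrow1/A(0)$ gives $\liminf\mathcal R_{NT}(F)\geq\ell(1/A(0))=\min_c\rho(c)$.

*Case $\omega<1$.* Let $\sigma_0=1$ and $\Gamma=\theta W$. Fix $x>0$ and let $\delta=\pm xr$. Now $\tau=\mathcal O(\sqrt n)$ and $\delta=\mathcal O((NT)^{-1/2})$. The Kullback–Leibler divergence of the law of $E_\delta$ from that of $Z$ is

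$$\tfrac12\big\{\delta^2\tau^2+NT\big(\delta^2-\log(1+\delta^2)\big)\big\}\to0 .$$

By Pinsker's inequality, replacing $E_\delta$ by $Z$ in Lemma 5 changes the expectation by $o(1)$, uniformly in $F$. So does replacing $\sigma$ by $1$. By (3.2) and the monotonicity of $h'$,

$$
\begin{aligned}
\mathbb P(\Delta(F)<xr)&\le\mathbb P(h'(xr)>0)-\mathbb P(h'(-xr)>0)\\
&=\mathbb E\big[1\{J\neq0\}\{\Phi(u-v)-\Phi(-u-v)\}\big]+o(1),
\end{aligned}
$$

where $u=xr\langle J,Z\rangle$ and $v=\langle J,\Pi\rangle$. The difference of the two normal probabilities increases in $u$. For $u\geq0$ it equals $\mathbb P(|v+\xi|\le u\mid u,v)$, which decreases in $v\geq0$. We may therefore substitute the bounds (B.1).

Now use $\mathbb E\ell(\Delta/r)=\int_0^\infty\mathbb P(\Delta\geq xr)\,d\ell(x)$ and dominated convergence. The design does not depend on $x$, so

$$\mathbb E\,\ell\big(\Delta(F)/r\big)\geq\mathbb E\,\ell\left(\frac{|(1-\epsilon)\omega_n+(1-\omega_n)B(\hat c)\xi|}{(1+\epsilon)A(\hat c)}\right)-o(1). \tag{B.3}$$

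Consider the expectation on the right conditional on $\hat c=c$. It is nondecreasing for $c\geq\bar c$, where $A=B=1/c$. It converges to $\rho(c)$ uniformly on compact sets as $\omega_n\to\omega$ and $\epsilon\to0$. Hence $\liminf\mathcal R_{NT}(F)\geq\min_{c\le\bar c}\rho(c)$.

*The criteria $F_c$.* In both designs the gradient of $F_c$ has singular values $w_c(s_j/\sqrt m)$, where the $s_j$ are those of $\sigma_0(\theta W+Z)$ and $\sigma_0\to1$. The largest equals one wpa1, and their mean square converges in probability to $B(c)^2$. Thus $B(\hat c)\to_PB(c)$, and therefore $A(\hat c)\to_PA(c)$. If $\omega=1$, we can then use (B.2) with any $x<1/A(c)$. If $\omega<1$, we use (B.3). In both cases $\liminf\mathcal R_{NT}(F_c)\geq\rho(c)$. ∎

## Appendix C. Upper Bound in Theorem 8 and Proof of Corollary 9

The upper bound rests on a lower bound for the curvature of $F_c$.

**Lemma 10.** *Let Assumptions 1(ii) and 4(i) hold, and fix $c\geq0$. Let $L$ be a random matrix independent of $V$, such that the empirical distribution of the $s_j(L)/\sqrt m$ converges weakly in probability to the law of $S$. Let $H=V+\Pi_0$, with $\Pi_0$ non-random and $\|\Pi_0\|_{\mathrm F}=\mathcal O(\sqrt m)$. Let $\delta\to0$, $\delta\neq0$. Then any subgradients $G$ and $\tilde G$ of $F_c$ at $L$ and $L-\delta H$ satisfy*

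$$\delta^{-1}\langle G-\tilde G,H\rangle\geq n\sqrt m\,\big(A(c)-o_P(1)\big).$$

**Proof.** By transposition we may assume $N\geq T$. We have $\|H\|_2=\mathcal O_P(\sqrt m)$ by Latała (2005).

*Step 1: Quadratic forms.* Let $k\geq0$ be a bounded continuous function on $\mathbb R^2$ with $k(x,y)=k(y,x)=k(-x,-y)$. For a matrix $M$, put $x_j=s_j(M)/\sqrt m$, and let $H_{ij}$ be the entries of $H$ in full singular bases of $M$. Define

$$
\begin{aligned}
Q_k(M;H)={}&\sum_{i,j\le n}\Big\{k(x_i,x_j)\Big(\frac{H_{ij}+H_{ji}}2\Big)^2+k(x_i,-x_j)\Big(\frac{H_{ij}-H_{ji}}2\Big)^2\Big\}\\
&+\sum_{i>n}\sum_{j\le n}k(x_j,0)H_{ij}^2 .
\end{aligned}
\tag{C.1}
$$

Let $\mathsf M=\begin{pmatrix}0&M\\M'&0\end{pmatrix}$, and define $\mathsf H$ in the same way. Then $Q_k(M;H)=\frac12\sum_{a,b}k(y_a,y_b)(z_a'\mathsf Hz_b)^2$, where $(y_a,z_a)$ are orthonormal eigenpairs of $\mathsf M/\sqrt m$.

As a quadratic form in $H$, (C.1) has operator norm at most $\sup k$. Its trace is

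$$\sum_{i\le j}k(x_i,x_j)+\sum_{i<j}k(x_i,-x_j)+(m-n)\sum_jk(x_j,0).$$

At $M=L$, the trace divided by $NT$ converges in probability to

$$\Lambda(k)=\tfrac\gamma2\,\mathbb E\big[k(S,\tilde S)+k(S,-\tilde S)\big]+(1-\gamma)\,\mathbb E\,k(S,0),$$

where $\tilde S$ is an independent copy of $S$. Given $L$, the variable $Q_k(L;V)$ has this trace as its mean, and its variance is $\mathcal O(NT)$ by the fourth moment bound. Replacing $V$ by $H$ changes it by $o_P(NT)$.

Suppose now that $k$ is smooth and compactly supported. Fourier inversion gives

$$Q_k(M;H)=\tfrac12\iint\hat k(u,v)\operatorname{Tr}\big[\exp(\mathrm iu\mathsf M/\sqrt m)\,\mathsf H\exp(\mathrm iv\mathsf M/\sqrt m)\,\mathsf H\big]\,du\,dv .$$

Since $\|\exp(\mathrm iC_1)-\exp(\mathrm iC_2)\|_2\le\|C_1-C_2\|_2$ for symmetric matrices, we have

$$|Q_k(M_1;H)-Q_k(M_2;H)|\le C_k\,m^{-1/2}\|M_1-M_2\|_2\|H\|_{\mathrm F}^2$$

for a constant $C_k$. Therefore

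$$\min_{|t|\le|\delta|}Q_k(L-tH;H)=NT\big(\Lambda(k)+o_P(1)\big). \tag{C.2}$$

*Step 2: Smoothing.* Let $w^\eta$ be the convolution of $w_c$ with a fixed smooth even density, rescaled to have support $[-\eta,\eta]$. It is odd and nondecreasing, and it equals $w_c$ at distance more than $\eta$ from $\pm c$. Define $F^\eta$ by (3.1) with $w^\eta$ in place of $w_c$. Let

$$k^\eta(x,y)=\frac{w^\eta(x)-w^\eta(y)}{x-y}\geq0,$$

extended continuously to the diagonal. By the Daleckii–Krein formula applied to $\mathsf M$ (Bhatia 1997, Theorem V.3.3), the second derivative of $F^\eta$ at $M$ in direction $H$ is $m^{-1/2}Q_{k^\eta}(M;H)$.

For standard Gaussian $Z$, integration by parts gives $\mathbb E\langle\nabla F^\eta(Z),Z\rangle=\mathbb E\operatorname{Tr}\nabla^2F^\eta(Z)$. Dividing by $n\sqrt m$ and taking limits yields

$$\Lambda(k^\eta)=\mathbb E[Sw^\eta(S)]. \tag{C.3}$$

*Step 3: The case $c>0$ or $\gamma=1$.* Let $k_c$ be the difference quotient of $w_c$. If $c>0$, then $k^\eta\le1/c$. If $c=0$, then $k^\eta(s,\pm\tilde s)$ is at most a constant times $1/\max(s,\tilde s)$, which is integrable because $S$ has a bounded density. Letting $\eta\to0$ in (C.3) thus gives $\Lambda(k_c)=A(c)$, where the last term of $\Lambda$ is absent if $\gamma=1$.

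Let $\chi:\mathbb R\to[0,1]$ be smooth and even, with compact support in $\mathbb R\setminus\{\pm c\}$. The function $k(x,y)=\chi(x)\chi(y)k_c(x,y)$ is smooth and compactly supported, and $k\le k^\eta$ for all small $\eta$. By monotone convergence, $\chi$ can be chosen to make $\Lambda(k)$ arbitrarily close to $A(c)$.

Let $q$ be the minimum in (C.2). Then $F^\eta(L-tH)-m^{-1/2}qt^2/2$ is convex on $|t|\le|\delta|$. Letting $\eta\to0$ with $N$ and $T$ fixed, the same holds for $F_c$. Hence $\delta^{-1}\langle G-\tilde G,H\rangle\geq m^{-1/2}q$, and the claim follows from (C.2).

*Step 4: The case $c=0$ and $\gamma<1$.* Let $c_0=(1-\sqrt\gamma)/2$, so that $A(c_0)=A(0)$. Take the function $k$ that Step 3 constructs for $c_0$, and let $k^\eta$ come from $w_0$ with $\eta<c_0$. Then $k\le k^\eta$ in every term of (C.1) that involves no index $j$ with $x_j\le c_0$.

Since $\|\delta H\|_2=o_P(\sqrt m)$, the number of such indices is $o_P(n)$, uniformly over $M=L-tH$ with $|t|\le|\delta|$. Each index contributes at most $2\|H\|_2^2\sup k$ to (C.1). Thus $Q_{k^\eta}\geq Q_k-o_P(NT)$ uniformly in $t$ and $\eta$, and we conclude as in Step 3. ∎

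**Proof of the upper bound.** Fix $c\geq0$, and take any sequence of designs that satisfies Assumption 1. Assumption 4 implies $r\to0$. Fix $x>0$ and let $\delta=\pm xr$, so that $|\delta|n\sqrt m=x(\tau+\sqrt n)$.

Both $\Gamma+e$ and $\Gamma+e-\delta\Pi$ satisfy the condition on $L$ in Lemma 10. For the first this follows from interlacing, because $R=o(n)$. For the second, Mirsky's inequality bounds the sum of the absolute changes in the singular values by $|\delta|\tau=o(n\sqrt m)$.

Given $L=\sum_js_ju_jv_j'$, we use the subgradient $G=\sum_jw_c(s_j/\sqrt m)u_jv_j'$. It is independent of $V$, and $\|G\|_{\mathrm F}^2/n\to_PB(c)^2$. Every subgradient of $F_c$ has spectral norm at most one.

*Case $\omega=1$.* Apply Lemma 10 with $L=\Gamma+e-\delta\Pi$ and $H=V$. For $\delta=xr$,

$$\langle G_\delta,X\rangle\le\tau+\langle G,V\rangle-x(\tau+\sqrt n)\big(A(c)-o_P(1)\big).$$

Here $\langle G,V\rangle=\mathcal O_P(\sqrt n)=o_P(\tau)$, so the right side is negative wpa1 if $xA(c)>1$. The argument at $-xr$ is symmetric. By (3.3),

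$$\mathbb P\big(\Delta(F_c)>xr\big)\to0\qquad\text{for every }x>1/A(c). \tag{C.4}$$

*Case $\omega<1$.* Apply Lemma 10 with $L=\Gamma+e$ and $H=X$. By (3.3), $\Delta(F_c)>xr$ implies

$$|\langle G,\Pi\rangle+\langle G,V\rangle|\geq x(\tau+\sqrt n)\big(A(c)-o_P(1)\big).$$

Given $e$, the term $\langle G,\Pi\rangle$ is a constant in $[-\tau,\tau]$. Since $\sum_{i,t}G_{it}^4\le n$, Lyapunov's theorem shows that the conditional law of $\langle G,V\rangle/\sqrt n$ converges in probability to that of $B(c)\xi$. The probability $\mathbb P(|v+\xi|\geq u)$ increases in $|v|$, so

$$\limsup\mathbb P\big(\Delta(F_c)>xr\big)\le\mathbb P\big(|\omega+(1-\omega)B(c)\xi|\geq xA(c)\big). \tag{C.5}$$

The sequence of designs was arbitrary. Integrating (C.4) or (C.5) with respect to $d\ell(x)$ therefore gives $\limsup\mathcal R_{NT}(F_c)\le\rho(c)$. Together with Appendix B, this proves Theorem 8. ∎

**Proof of Corollary 9.** In (i) we have $\rho(c)=\ell(1/A(c))$, and the claims follow from the properties of $A$. In (ii), put $S_c=\min(S,c)$. For $c>0$ the second moment is proportional to $(p^2c^2+\mathbb ES_c^2)/(\mathbb E[SS_c])^2$. The derivative of this expression is

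$$\frac{2\,\mathbb E[S^21\{S\le c\}]\,\big\{p^2c-\mathbb E(S-c)_+\big\}}{(\mathbb E[SS_c])^3}.$$

The function $p^2c-\mathbb E(S-c)_+$ is strictly increasing, negative at $0$, and positive at $\bar c$. ∎
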